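# A CEILING ON SIEVE AND NONPARAMETRIC LIKELIHOOD ESTIMATES OF ASSOCIATION IN A RANDOM INTERCEPT JOINT MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Joint models for survival and longitudinal data are fitted by giving the baseline hazard either a point mass at each event time or a constant value on each of $m$ intervals. We ask how strong an association $\beta$ these methods can report. We study the Gaussian random intercept model without censoring. The sign of $\beta$ is known, $|\beta|$ grows at least like a power of the sample size $n$, and the marginal distribution of the event time is held fixed. The data then determine $\beta$ to vanishing relative error exactly when $|\beta|=o(n^{1/4})$. The nonparametric maximum likelihood estimate fails earlier. It loses efficiency at order $(n/\log n)^{1/6}$, and its magnitude saturates at an explicit multiple of $n^{1/5}(\log n)^{-1/10}$, however large the true association is. For a positive Lipschitz event-time density on a bounded interval, the equal-event sieve with $n^\epsilon\le m\le n^{1-\epsilon}$ pieces saturates at $m^{1/5}$, up to logarithms. Both ceilings come from a penalty hidden in the discretized likelihood. Replacing the jumps of the cumulative hazard by those of its logarithm removes the penalty and restores efficiency for $|\beta|=o(n^{1/4})$.

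*Key words and phrases:* Implicit penalty, inconsistency, joint likelihood, measurement error, method of sieves, nonparametric maximum likelihood.

## 1. Introduction

A biomarker is usually measured with error, and its measurements stop at death. The joint likelihood of Wulfsohn and Tsiatis (1997) accounts for both features. Their nonparametric maximum likelihood estimate (NPMLE) assigns a point mass of baseline hazard to each event time. For fixed parameter values, asymptotic normality of estimates of this type was established by Zeng and Cai (2005), Dupuy, Grama and Mesbah (2006), and Zeng and Lin (2007). Parner (1998) and Kosorok, Lee and Fine (2004) treated related frailty models.

Hsieh, Ding and Wang (2013) proposed a piecewise constant sieve instead, with roughly $n^{1/3}$ pieces and equally many events in each. In all three of their simulations the estimated bias of the NPMLE points toward zero, and they ascribe part of it to Monte Carlo error and local maxima. This prompts a question about the exact global maximizers: does the discretization of the baseline hazard itself limit the association that can be reported?

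We show that it does, already for a random intercept and uncensored data. When the association $\beta$ grows with $n$, both estimates stop following it. They stop while consistent estimation is still possible, and with about $n^{1/3}$ pieces the sieve estimate stops at about $n^{1/15}$. For the NPMLE we find the exact bias and the exact ceiling. We also give a modified likelihood that attains the information bound.

The closest earlier work that we know is Barker and Henderson (2005). They found numerically that the Breslow-type fit of a gamma frailty model underestimates the frailty variance and the regression coefficients, and they reduced the bias with a local likelihood estimate of the hazard. The fixed-parameter theory cited above does not detect such an effect at first order. The effect also differs from regression dilution (Hughes (1993)), which comes from ignoring measurement error. Here the measurement model is correct.

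We borrow three ideas. The Cox model is a transformation model (Doksum (1987)). Linear transformations are least favorable in Gaussian copula models (Klaassen and Wellner (1997)). Finally, a likelihood can be written in terms of spacings (Cheng and Amin (1983)).

Section 2 sets up the model and exhibits the penalty. Section 3 states the results, and Section 4 discusses their scope. The theorems are proved in the Appendix.

## 2. Model and Motivation

Subject $i$ has a marker value $b_i\sim N(\alpha,\Sigma)$ and an event time $T_i$ with hazard $\lambda(t)\exp(\beta b_i)$. We observe $T_i$ and
$$W_{ij}=b_i+e_{ij},\qquad j=1,\dots,k_i .$$
The errors are independent $N(0,\sigma^2)$ variables, independent of $(b_i,T_i)$. This is the model of Hsieh, Ding and Wang (2013) with the single basis function $\psi_0\equiv1$. Write $\Lambda(t)=\int_0^t\lambda$ and $\xi=(\alpha,\Sigma,\sigma^2)$, and mark true values by the subscript $0$. By symmetry we take $\beta<0$, and we put
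$$B=|\beta|,\qquad s=1/B,\qquad \kappa=\pi^2/6,\qquad \tau=\kappa s^2,\qquad \theta=(\xi,s).$$

The variable $\Lambda(T)e^{\beta b}$ is standard exponential and independent of $b$. With $\gamma$ denoting Euler's constant, it follows that
$$Y:=y(T)=b+s\zeta,\qquad y(t)=s\{\log\Lambda(t)+\gamma\},\tag{2.1}$$
where $\zeta$ is the centered logarithm of a standard exponential variable and has variance $\kappa$. The model therefore has a nondegenerate limit at $s=0$, in which the marker determines the event time. Let $p_\theta(w,y)$ be the density of $(W,Y)$ for a fixed number of measurements. Subject $i$ contributes $p_\theta\{W_i,y(T_i)\}\,y'(T_i)$ to the joint likelihood.

Relabel the subjects so that $T_1<\dots<T_n$, and put $T_0=0$. Let $n=mr$. The sieve takes $\lambda$ constant on each cell $(T_{(l-1)r},T_{lr}]$, $l=1,\dots,m$. This is the rule called SMLE1 in Hsieh, Ding and Wang (2013). When $r=1$ its likelihood equals the point mass likelihood up to a factor free of the parameters. Thus *the NPMLE is the case $m=n$*.

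Put $y_i=y(T_i)$, $z_l=y_{lr}$ and $\delta_l=z_l-z_{l-1}$. Let $\omega_i\in(0,1]$ be the relative position of $T_i$ in its cell. In the first cell $y'(T_i)=s/T_i$. In a cell $l\ge2$ of length $d_l$,
$$y'(T_i)=\frac{\delta_l}{d_l}\,e^{-\chi(B\delta_l,\omega_i)},\qquad 
\chi(x,\omega)=\log\frac{x\{1+(e^x-1)\omega\}}{e^x-1}.$$
Up to a term free of the parameters, the log likelihood is therefore
$$\mathcal L=\sum_{i=1}^n\log p_\theta(W_i,y_i)+r\sum_{l=2}^m\log\delta_l-\Pi,\qquad
\Pi=r\log B+\sum_{l=2}^m\ \sum_{i\in\text{cell }l}\chi(B\delta_l,\omega_i).\tag{2.2}$$

The term $\Pi$ is the hidden penalty. For the NPMLE, $\chi(x,1)\approx x/2$ when $x$ is small, so $\Pi$ is roughly $B/2$ times the range of the $y_i$. In general it behaves like $rB$, up to logarithms. The rest of (2.2) is regular in $B^{-2}$, so stopping at $B$ when the true association is much stronger costs only about $nB^{-4}$. The two costs balance at $B^5=m$.

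To make this precise we use the following conditions, in which $0<\epsilon<1/5$ is fixed.

**A1.** The value $\xi_0$ is fixed and interior to a compact rectangle $\Xi\subset\mathbb R\times(0,\infty)^2$. The association $\beta_0=-B_0$ depends on $n$, and $B_0\ge n^\epsilon$.

**A2.** There is no censoring, and the marginal density of $T$ does not depend on $n$. If $r>1$, this density is positive and Lipschitz on its support $[0,t_0]$.

**A3.** The counts satisfy $1\le k_i\le k_{\max}$ and $\nu=E\{k_i(k_i-1)\}>0$. Given $T_i$, the count $k_i$ is independent of $b_i$ and the errors, with a law free of $n$ and of the parameters.

**A4.** Either $m=n$, or $n^\epsilon\le m\le n^{1-\epsilon}$.

Under A2 the survival curve of the population stays the same while the marker becomes more prognostic, and (2.1) determines $\Lambda_0$. Condition A3 allows a baseline visit followed by scheduled visits that stop at death.

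The estimate $(\hat\xi,\hat\beta)$ is any global maximizer of (2.2) over $\xi\in\Xi$, $\beta\le-1$ and the baseline hazard. When $r>1$ we also require $\max_i|y_i|\le\log^2n$. This replaces the bounds on the step heights in the original sieve, which would exclude the truth here. The true $\Lambda_0$ satisfies it with probability tending to one. The NPMLE is not constrained in this way.

## 3. The Ceiling and Its Removal

### 3.1. The sieve estimate

Let $B_*=\min(B_0,m^{1/5})$.

**Theorem 1** (Saturation). *Under A1–A4 there is a constant $C$ such that, with probability tending to one,*
$$B_*(\log n)^{-C}\le|\hat\beta|\le B_*(\log n)^{C},\qquad
|\hat\xi-\xi_0|+|\hat\beta^{-2}-\beta_0^{-2}|\le(\log n)^C(B_*/m)^{1/2}.$$

Consequently, for a large enough constant $C'$, the ratio $\hat\beta/\beta_0$ tends in probability to one if $B_0\le m^{1/5}(\log n)^{-C'}$, and to zero if $B_0\ge m^{1/5}(\log n)^{C'}$. The longitudinal parameters are estimated consistently in both cases.

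### 3.2. Exact behavior of the NPMLE

Define
$$I=\frac{\pi^4\nu}{72\sigma_0^4},\qquad 
Z_n=\frac1{\sigma_0^2\sqrt{2n\nu}}\sum_{i=1}^n\sum_{j\ne j'}e_{ij}e_{ij'} .$$
By the central limit theorem, $Z_n$ converges in distribution to $N(0,1)$.

**Theorem 2** (Expansion of the NPMLE). *Under A1–A3 with $m=n$,*
$$\hat\beta^{-2}-\beta_0^{-2}=\frac{Z_n+o_p(1)}{\sqrt{nI}}
+\{1+o_p(1)\}\,\frac{|\hat\beta|^3}{nI}\Big(\frac{\Sigma_0}{2}\log\frac n{B_*}\Big)^{1/2}.\tag{3.1}$$

**Corollary 1.** *Under the conditions of Theorem 2, let*
$$B_{\max}=(nI)^{1/5}\big(\tfrac25\,\Sigma_0\log n\big)^{-1/10}.$$

(i) *If $B_0^6\log n/n\to c<\infty$, then $\sqrt{nI}(\hat\beta^{-2}-\beta_0^{-2})$ is asymptotically normal with mean $\{5c\Sigma_0/(12I)\}^{1/2}$ and variance one. If $c=\infty$, it tends to $+\infty$ in probability.*

(ii) *In all cases $|\hat\beta|\le\{1+o_p(1)\}B_{\max}$. If $B_0/B_{\max}\to0$, then $\hat\beta/\beta_0\to1$ in probability. If $B_0/B_{\max}\to c\in(0,\infty]$, then $|\hat\beta|/B_{\max}$ converges in probability to the positive root of*
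$$x^5+(x/c)^2=1 .$$

**Proof.** By Theorem 1, $\hat\beta/\beta_0\to1$ when $B_0\le n^{0.18}$, and $|\hat\beta|\ge n^{0.17}$ otherwise. Substitution in (3.1) gives (i). For (ii), multiply (3.1) by $\hat\beta^2$, which is $o_p(\sqrt n)$. This gives
$$1-(\hat\beta/\beta_0)^2=o_p(1)+\{1+o_p(1)\}\,\vartheta_n\,(|\hat\beta|/B_{\max})^5,\qquad 
\vartheta_n^2=\frac{\log(n/B_*)}{0.8\log n}\in[1,5/4].$$
The claims follow, since $\vartheta_n\to1$ when $B_0/B_{\max}$ is bounded away from zero. ∎

**Remark.** The ceiling grows slowly. For duplicate measurements with $\Sigma_0=\sigma_0^2=1$, $B_{\max}$ is about $3.7$ at $n=400$ and about $16$ at $n=10^6$. These are values of an asymptotic formula, not finite-sample bounds.

### 3.3. A likelihood without the penalty

Take $m=n$ and delete $\Pi$ from (2.2). That is, let $\tilde\theta$ maximize
$$\sum_{i=1}^n\log p_\theta(W_i,y_i)+\sum_{i=2}^n\log(y_i-y_{i-1})\tag{3.2}$$
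over $\xi\in\Xi$, $s\in[0,1]$ and $y_1<\dots<y_n$, and put $\tilde\beta=-1/\tilde s$. The NPMLE replaces $\lambda(T_i)$ by the jump of $\Lambda$ at $T_i$. For $i\ge2$, (3.2) replaces it by $\Lambda(T_i)$ times the jump of $\log\Lambda$. The first event receives $|\beta|\Lambda(T_1)$.

**Theorem 3** (Efficiency). *Assume A1–A3 with $m=n$.*

(i) $\tilde\beta^{-2}=\max\{0,\ \beta_0^{-2}+Z_n/\sqrt{nI}\}+o_p(n^{-1/2})$.

(ii) *Fix $h$, let $t=\kappa h/\sqrt{nI}$, and suppose $\tau_0+t>0$ for large $n$. Change $(\Sigma_0,\sigma_0^2,\tau_0)$ to $(\Sigma_0+t,\sigma_0^2-t,\tau_0+t)$, keeping $\alpha_0$ and the law of $(T,k)$ fixed. The log likelihood ratio of the sample is $hZ_n-h^2/2+o_p(1)$.*

The alternative in (ii) shifts $\beta^{-2}$ by $h/\sqrt{nI}$. If $B_0=o(n^{1/4})$, every $h$ is allowed. Then $1/(nI)$ is the variance bound for $\beta^{-2}$, the estimate $\tilde\beta^{-2}$ attains it, and $\tilde\beta/\beta_0\to1$.

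If $B_0/n^{1/4}$ is bounded away from zero, the choice $h=1$ gives a contiguous alternative whose association, divided by $\beta_0$, stays away from one. No estimate has vanishing relative error under both laws. The range $B_0=o(n^{1/4})$ therefore cannot be enlarged.

## 4. Discussion

In the setting of A1–A4 the thresholds are as follows, with logarithmic factors omitted.

| Estimate | Consistent for $B_0$ below | Efficient for $B_0$ below |
|---|---|---|
| Sieve with $m<n$ pieces | $m^{1/5}$ | not determined |
| NPMLE | $n^{1/5}$ | $n^{1/6}$ |
| Maximizer of (3.2) | $n^{1/4}$ | $n^{1/4}$ |
| Best possible | $n^{1/4}$ | $n^{1/4}$ |

The failures concern global maximizers, so more accurate integration or better starting values cannot remove them. They are compatible with the theory for fixed $\beta$, and show that its conclusions are not uniform in $\beta$.

We have not treated censoring, random slopes, or other knot placements. Our results therefore do not cover the simulations that prompted the question. The sieve result also depends on A2. If the true baseline hazard is constant, for example, the sieve is correctly specified and Theorem 1 does not apply to it.

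## Appendix

### Notation List

- $L=\log n$. The letters $c$ and $C$ denote positive constants.
- $X\lesssim X'$ means $X\le L^CX'$ for large $n$, and $\tilde O(X')$ is a term whose absolute value is $\lesssim X'$. Random bounds hold uniformly in the parameters, on an event whose probability tends to one.
- $\theta\in\Xi\times[0,1]$, and $\rho=|\xi-\xi_0|+|\tau-\tau_0|$.
- $g_\theta$, $G_\theta$ and $Q_\theta$ are the density, distribution function and quantile function of $Y$, and $q_\theta(w\mid y)=p_\theta(w,y)/g_\theta(y)$.
- $\mu_\theta(y)$ and $v_\theta(y)$ are the mean and variance of $b$ given $Y=y$.
- $\mathcal F$ is generated by all the $(T_i,k_i)$. Given $\mathcal F$, the $W_i$ are independent with densities $q_0(\cdot\mid Y_i)$, where $Y_i$ is the true value of $y(T_i)$.
- A *configuration* consists of $\theta$ and $y_1<\dots<y_n$ in $[-L^2,L^2]$. For a configuration, $\mathcal K_i$ is the Kullback–Leibler divergence from $q_0(\cdot\mid Y_i)$ to $q_\theta(\cdot\mid y_i)$, and $\mathcal K=\sum_i\mathcal K_i$.
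- $u_l=G_\theta(z_l)$, with $u_0=0$ and $u_{m+1}=1$, and $a_l=(m+1)(u_l-u_{l-1})$.
- $H(a)=a-1-\log a$, $D=\sum_{l=1}^{m+1}H(a_l)=-\sum_{l=1}^{m+1}\log a_l$, and $D_+=1+D$.
- $z_l^*=Q_\theta\{l/(m+1)\}$ and $h_l=z_l-z_l^*$. For $i$ in cell $l$, $y_i^*(\theta)=z_l^*$.
- $\bar l=\min(l,m+1-l)$ and $\bar u=\min(u,1-u)$.

Call $f(\theta;w,y)$ *tame* if it is smooth and each of its derivatives is bounded by a polynomial in $|w|+|y|$, uniformly in $\theta$. By Taylor's formula, a tame function that vanishes at $s=0$ is $s$ times a tame function.

**Lemma 1.** (i) *The functions $\log p_\theta$, $\log g_\theta$, $\log q_\theta$ and their $\tau$-derivatives are tame. At $s=0$ we have $\partial_\tau p=\frac12\partial_y^2p$ and $\partial_\tau g=\frac12\partial_y^2g$. Moreover $(\mu_\theta-y)/s^2$ and $(v_\theta-\tau)/s^3$ are tame.*

(ii) *We have $|Q_\theta(u)|\le C\log(1/\bar u)$. For $\bar u\ge n^{-2}$,*
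$$1/\bar u\lesssim Q_\theta'(u)\lesssim1/\bar u,\qquad|Q_\theta''(u)|\lesssim\bar u^{-2},$$
*and $Q_\theta(u)$ is Lipschitz in $(\xi,\tau)$ with constant $\lesssim1$.*

**Proof.** Write $p_\theta(w,y)=E\exp\ell^0(w,y-s\zeta)$, where $\ell^0$ is the Gaussian log density of $(W,b)$. We have $\ell^0\le C$, and Jensen's inequality gives $\log p_\theta\ge-C(1+|w|^2+y^2)$. These bound the ratio of the conditional density of $\zeta$ to its marginal density. Since $Ee^{|\zeta|/2}<\infty$, we obtain
$$P_\theta\{|\zeta|>C(1+|w|^2+y^2)+2t\mid w,y\}\le e^{-t}.\tag{A.1}$$
This holds also when $w$ is empty.

Every derivative of the log densities, or of a conditional moment of $\zeta$, is a polynomial in $w$, $y$ and conditional moments of $\zeta$, with coefficients smooth in $\theta$. These functions are therefore tame. At $s=0$ the conditional law of $\zeta$ has mean $0$ and variance $\kappa$, so the $s$-derivatives of the log densities vanish there. The rest of (i) follows from $\partial_\tau=(2\kappa s)^{-1}\partial_s$ and $b=Y-s\zeta$.

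The variable $Y$ has uniformly exponential tails, which bounds $Q_\theta$. Its density is log-concave, so $g_\theta\circ Q_\theta$ is concave and at least $c\bar u$. Conversely, $|(\log g_\theta)'|\lesssim1$ on $[-2L^2,2L^2]$, so $g_\theta\lesssim\min(G_\theta,1-G_\theta)$ on $[-L^2,L^2]$. Now use $Q'=1/g(Q)$ and $Q''=-(\log g)'(Q)\,Q'^2$. Finally, implicit differentiation gives
$$\partial_\alpha Q=1,\qquad\partial_\Sigma Q=-\tfrac12(\log g)'(Q),\qquad\partial_\tau Q=\frac{E(\zeta\mid Y=Q)}{2\kappa s},\tag{A.2}$$
and these are tame functions of $Q$. ∎

Define $\bar\chi(x)=\int_0^1\chi(x,\omega)\,d\omega$. The function $e^{-\chi(x,\cdot)}$ is a probability density on $(0,1)$, so $\bar\chi(x)>0$ for $x>0$. Also $\bar\chi(x)\sim x^2/24$ as $x\to0$, $\bar\chi(x)\to\infty$ as $x\to\infty$, and $\chi$ increases in $\omega$. Hence
$$c\min(x,1)^2\le\bar\chi(x)\le\chi(x,1)\le x/2.\tag{A.3}$$

**Lemma 2.** *Call $l$ inner if $\bar l\ge C_1D_+$, where $C_1$ is a large constant. Every configuration satisfies the following.*

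(i) *$|h_l|\lesssim(D_+/\bar l)^{1/2}$ for all $l$, and $a_l/\bar l\lesssim\delta_l\lesssim a_l/\bar l$ for inner $l$.*

(ii) $\sum_{l=2}^m\bar l^{1/2}|h_l-h_{l-1}|\lesssim D_+^{1/2}$.

(iii) *If $B\ge1$, then $\min(B,m)\lesssim D_++\sum_{l=2}^m\bar\chi(B\delta_l)$.*

**Proof.** By convexity, $lH\{(m+1)u_l/l\}\le D$, and the same holds from the upper end. For inner $l$ and $l'\in\{l-1,l\}$ this gives
$$|(m+1)u_{l'}-l'|\le C(\bar lD)^{1/2}\le\bar l/4 .$$
Lemma 1(ii) then yields (i) for inner $l$. For the other indices, $|h_l|\le2L^2$ suffices.

For inner $l$, the mean value theorem and the bounds on $Q'$ and $Q''$ give
$$|h_l-h_{l-1}|\lesssim|a_l-1|/\bar l+D_+^{1/2}\bar l^{-3/2}.$$
Since $|a-1|\le C\{H(a)^{1/2}+H(a)\}$, the Cauchy–Schwarz inequality bounds the inner part of the sum in (ii) by $\tilde O(D_+^{1/2})$. The remaining part is at most $4L^2(C_1D_+)^{1/2}$, because $z_l$ and $z_l^*$ are monotone. This proves (ii).

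For (iii), put $j=\lceil\min(B,m/4)\rceil$. We may assume $D_+\le cj$ with $c$ small. Then every $l\in[j,2j]$ is inner, and at least half of them have $a_l\ge1/2$. For these, $B\delta_l\gtrsim1$ by (i), and (A.3) applies. ∎

The variables $U_i=G_0(Y_i)$ are uniform order statistics. By Bernstein's inequality and Daniels' theorem (Shorack and Wellner (1986)), with probability tending to one, for all $i$,
$$\Big|U_i-\frac in\Big|\le\frac{L^2\min(i,n+1-i)^{1/2}}n,\qquad U_i\ge\frac i{nL},\qquad1-U_i\ge\frac{n+1-i}{nL}.\tag{A.4}$$
We also have $|W_{ij}|\le L$ and $|Y_i|\le CL$ for all $i,j$. In cells with $\bar l\ge L^5$, Lemma 1(ii) gives $|Y_i-y_i^*(\theta_0)|\lesssim(\bar lr)^{-1/2}+\bar l^{-1}$. Hence
$$\sum_i\{Y_i-y_i^*(\theta_0)\}^2\lesssim r.\tag{A.5}$$
By monotonicity, $\sum_l\sum_{i\in\text{cell }l}|y_i-z_l|\lesssim r$. Together with Lemmas 1(ii) and 2(i), this gives
$$\sum_i\{y_i-y_i^*(\theta)\}^2\lesssim rD_+,\qquad\sum_i(y_i-Y_i)^2\lesssim rD_++n\rho^2.\tag{A.6}$$
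For tame $f(\theta;y)$, the Riemann sum over the $z_l^*$ approximates $\int f\,dG_\theta$ with error $\tilde O(1/m)$. Therefore
$$\Big|\frac1n\sum_if(\theta;y_i)-\int f\,dG_\theta\Big|\lesssim(D_+/m)^{1/2}.\tag{A.7}$$
By (A.5), the same holds at $(\theta_0,Y_i)$ with the bound $m^{-1/2}$.

**Lemma 3.** *Let $f$ be tame, and put $\eta_i(\theta,y)=f(\theta;W_i,y)-E\{f(\theta;W_i,y)\mid\mathcal F\}$. Uniformly over configurations,*
$$\Big|\sum_i\{\eta_i(\theta,y_i)-\eta_i(\theta_0,Y_i)\}\Big|\lesssim r+(rD_+)^{1/2}+\sqrt n\,(|\xi-\xi_0|+|s-s_0|).$$
*If $\partial_sf$ vanishes at $s=0$, the last term may be replaced by $\sqrt n\rho$.*

**Proof.** Condition on $\mathcal F$ and put $p=\lceil L^2\rceil$. By (A.1), any fixed polynomial in $W_i$ has $L^p$ norm $\lesssim1$. For independent centered variables, the Marcinkiewicz–Zygmund inequality states that
$$\Big\|\sum X_i\Big\|_p\le C\sqrt p\,\Big(\sum\|X_i\|_p^2\Big)^{1/2}.$$
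By Markov's inequality, $|\sum X_i|\lesssim(\sum\|X_i\|_p^2)^{1/2}$ outside an event of probability $e^{-L^2}$. A union bound over a grid of mesh $n^{-3}$ makes such bounds uniform in $\theta$, in a real shift $h$, and in the endpoints of the sum. We apply this while moving from $y_i$ to $Y_i$ in three steps.

First replace $y_i$ by $z_l$ in each cell $l$. This costs $\tilde O(r)$.

Next replace $z_l$ by $z_l^*$. Put $S_l(h)=\sum_{i\in\text{cell }l}\partial_y\eta_i(\theta,z_l^*+h)$ for $|h|\le2L^2$, and let $l_0=\lceil m/2\rceil$. The cost is
$$\sum_l\int_0^{h_l}S_l=\int_0^{h_{l_0}}\sum_jS_j+\sum_{l>l_0}\int_{h_{l-1}}^{h_l}\sum_{j\ge l}S_j+\sum_{2\le l\le l_0}\int_{h_l}^{h_{l-1}}\sum_{j<l}S_j .$$
The first integrand is $\tilde O(\sqrt n)$, and the others are $\tilde O\{(r\bar l)^{1/2}\}$. By Lemma 2(i) and (ii), the cost is $\tilde O\{(rD_+)^{1/2}\}$.

Finally, for fixed $\theta$ the variables $\eta_i\{\theta,y_i^*(\theta)\}-\eta_i(\theta_0,Y_i)$ are independent and centered. Their norms are
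$$\lesssim|\xi-\xi_0|+|s-s_0|+|y_i^*(\theta_0)-Y_i| .$$
If $\partial_sf$ vanishes at $s=0$, then $f$ is Lipschitz in $\tau$, and $|\tau-\tau_0|$ may replace $|s-s_0|$. Now apply (A.5). ∎

**Lemma 4.** *Every configuration satisfies $n\rho^2\lesssim\mathcal K+rD_+$.*

**Proof.** For a polynomially bounded $f$, the Cauchy–Schwarz inequality and the bound of squared Hellinger distance by divergence give
$$\Big|\int f(w)\{q_0(w\mid Y_i)-q_\theta(w\mid y_i)\}\,dw\Big|\lesssim\mathcal K_i^{1/2}.\tag{A.8}$$
At least $cn$ subjects have $k_i\ge2$. Taking $f=(w_1-w_2)^2$ for them yields $|\sigma^2-\sigma_0^2|\lesssim(\mathcal K/n)^{1/2}$. Taking $f=w_1$ and $f=w_1^2$ then yields, for every $i$,
$$|\mu_\theta(y_i)-\mu_0(Y_i)|+|v_\theta(y_i)-v_0(Y_i)|\lesssim\mathcal K_i^{1/2}+(\mathcal K/n)^{1/2}.$$
Average over $i$ and use (A.7). The three quantities
$$\int\mu_\theta\,dG_\theta=\alpha,\qquad\int(\mu_\theta^2+v_\theta)\,dG_\theta=\alpha^2+\Sigma,\qquad V(\theta)=\int v_\theta\,dG_\theta$$
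differ from their true values by $\tilde O[\{(\mathcal K+rD_+)/n\}^{1/2}]$. This bounds $|\xi-\xi_0|$.

The function $V$ is positive for $s>0$, and $V-\tau$ is $s^3$ times a smooth function. Since $s_0\to0$, it follows that
$$|\tau-\tau_0|\le C\{|V(\theta)-V(\theta_0)|+|\xi-\xi_0|\}.$$
Indeed, for $s$ below a small constant $\partial_\tau V\ge1/2$, and above that constant $V$ is bounded away from zero. ∎

**Proof of Theorem 1.** *Step 1: maximizers are configurations.* The likelihood tends to zero as $s\to0$, as some $\delta_l\to0$, or, when $r=1$, as $\max|y_i|\to\infty$. So maximizers exist. For $r>1$ they are configurations by definition.

Let $r=1$ and $\ell_i(y)=\log p_\theta(W_i,y)$. Up to a constant, $\ell_i$ is the log density of $s\zeta$ plus an independent normal variable with mean $O(L)$ and variance in $[c,C]$. After centering, these densities form a compact log-concave family. Hence, for some $C_0$, $\ell_i'\le-c$ above $C_0L$ and $\ell_i'\ge c$ below $-C_0L$. At a maximizer, $\sum_i\ell_i'(y_i)=0$ and
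$$\frac1{\delta_j}\ge\frac B{e^{B\delta_j}-1}=\sum_{i<j}\ell_i'(y_i)=-\sum_{i\ge j}\ell_i'(y_i),\qquad2\le j\le n.\tag{A.9}$$
Thus $y_1\le C_0L$, and $\delta_j\le C/(n+1-j)$ whenever $y_j>C_0L$. Summing gives $y_n\le CL$. In the same way $y_1\ge-CL$.

*Step 2: a uniform expansion.* For $l\ge2$, the mean value theorem gives
$$\sum_{i\in\text{cell }l}\log g_\theta(y_i)+r\log\delta_l=r\log(u_l-u_{l-1})+\tilde O(r\delta_l).$$
The quantities $\log u_1$, $\log(1-u_m)$ and $\log g_\theta(y_i)$ are all $\tilde O(1)$. Apply Lemma 3 with $f=\log q_\theta$, and bound $\sqrt n\rho$ by Lemma 4. For a random variable $M_n$ free of the parameters, we obtain
$$|\mathcal L-M_n+\mathcal K+rD+\Pi|\le\tfrac14(\mathcal K+rD)+\tilde O(r).\tag{A.10}$$

*Step 3: the penalty.* Put $X=\sum_{l\ge2}\bar\chi(B\delta_l)$. By (A.3), $\Pi\le\tilde O(rB)$. We claim that
$$\Pi\ge\tfrac34rX-\tfrac14rD_+.\tag{A.11}$$
For $r=1$ this follows from (A.3).

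Let $r>1$. Given the knots, the $r-1$ other positions in cell $l$ are distributed as an independent sample from a density $1+O(d_l)$ on $(0,1)$, and $d_l\lesssim1/m$. By the Dvoretzky–Kiefer–Wolfowitz inequality, in every cell the empirical distribution function of the $\omega_i$ is within $\tilde O(r^{-1/2}+m^{-1})=\tilde O(n^{-\epsilon/2})$ of the uniform one. Also $\min_i\omega_i\ge n^{-2}$ with probability tending to one.

For $\omega<\omega'$ we have $0\le\chi(x,\omega')-\chi(x,\omega)\le\min\{x,\log(\omega'/\omega)\}$. Integration by parts therefore gives, uniformly in $x$,
$$\Big|\sum_{i\in\text{cell }l}\chi(x,\omega_i)-r\bar\chi(x)\Big|\lesssim rn^{-\epsilon/2}\min(x,1).$$
At $x=B\delta_l$ these errors sum to $\tilde O\{rn^{-\epsilon/2}\min(B,m)\}$. By Lemma 2(iii) this is at most $r(D_++X)/4$, which proves (A.11).

Combining (A.10) and (A.11),
$$\mathcal L-M_n\le-\tfrac12(\mathcal K+rD+rX)+\tilde O(r).\tag{A.12}$$

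*Step 4: a comparison point.* Take $\theta=(\xi_0,1/B_*)$ and $z_l=z_l^*$. This is a configuration, since $y_i=z_1+s\log\omega_i\ge-CL$ in the first cell. Here $D=0$ and $\Pi\le\tilde O(rB_*)$. Also $n\rho^2\le CrB_*$, because $\rho=0$ unless $B_*=m^{1/5}$, in which case $\rho\le\kappa m^{-2/5}$.

The divergence between densities $q$ and $q'$ is at most $\int(q+q')\log^2(q/q')$. Lemma 1 and (A.6) therefore give $\mathcal K\lesssim rB_*$. By (A.10), $\mathcal L-M_n\ge-\tilde O(rB_*)$ at this point.

Comparing with (A.12) and using Lemma 4, every maximizer satisfies
$$\mathcal K/r+D_++X\lesssim B_*,\qquad\rho^2\lesssim B_*/m.\tag{A.13}$$
Lemma 2(iii) gives $\min(\hat B,m)\lesssim B_*$, so $\hat B\lesssim B_*$. Finally $B_*/m\le B_*^{-4}$, so $\hat\tau\le\tau_0+\rho\lesssim B_*^{-2}$ and $\hat B\gtrsim B_*$. ∎

**Proof of Theorem 2.** Now $r=1$ and $n^\epsilon\le B_*\le n^{1/5}$. By (A.6) and (A.13), at the maximizer,
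$$\mathcal K+D_++n\rho^2+\sum_i(\hat y_i-Y_i)^2\lesssim B_*,\qquad\bar s:=\max(\hat s,s_0)\lesssim1/B_*.\tag{A.14}$$
In particular $\hat\theta$ is interior. Put $J=\nu/(2\sigma_0^4)$, so that $I=\kappa^2J$.

*Step 1: an exact equation.* Define
$$\mathcal D=\partial_\tau+\partial_\Sigma-\partial_{\sigma^2}+\frac{y-\alpha}\Sigma\,\partial_y,\qquad\Psi=\mathcal D\log q_\theta,\qquad\Upsilon=\mathcal D\log g_\theta+\frac1\Sigma .$$
Both $\Psi$ and $\Upsilon$ are tame, and $\int\Psi q_\theta\,dw=\int\Upsilon g_\theta\,dy=0$. At $s=0$, Lemma 1(i) gives $\Upsilon=0$ and
$$\Psi=\Psi_0(w,y):=\frac1{2\sigma^4}\sum_{j\ne j'}(w_j-y)(w_{j'}-y).$$
Differentiate (2.2) in the direction $\mathcal D$, moving all the $y_i$ at once. With $x_j=\hat B\hat\delta_j$, the first-order condition is
$$\sum_i(\Psi+\Upsilon)(\hat\theta;W_i,\hat y_i)+R\Big(\frac1{2\hat\tau}-\frac1{\hat\Sigma}\Big)=0,\qquad R=1+\sum_{j=2}^n\Big(1-\frac{x_j}{e^{x_j}-1}\Big).\tag{A.15}$$

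*Step 2: the score.* Since $\Upsilon/s$ is tame, (A.7) shows that the sum of the $\Upsilon$ terms is $\tilde O\{\bar s(nD_+)^{1/2}\}=o(\sqrt n)$. By Lemma 3,
$$\sum_i\Psi(\hat\theta;W_i,\hat y_i)=\sum_i\Psi(\theta_0;W_i,Y_i)+\sum_i\Gamma_i+o_p(\sqrt n),$$
where
$$\Gamma_i=\int\Psi(\hat\theta;w,\hat y_i)\{q_0(w\mid Y_i)-q_{\hat\theta}(w\mid\hat y_i)\}\,dw.$$
For a generic subject, $\Psi(\theta_0;W,Y)-\Psi_0(W,b)$ has mean zero and second moment $O(s_0^2)$. The first sum on the right is therefore $\sqrt{nJ}\,Z_n+o_p(\sqrt n)$.

By (A.8), replacing $\Psi$ by $\Psi_0$ changes $\Gamma_i$ by $\tilde O(\bar s\mathcal K_i^{1/2})$. After this replacement $\Gamma_i$ equals
$$\frac{k_i(k_i-1)}{2\hat\sigma^4}\Big[v_0(Y_i)-v_{\hat\theta}(\hat y_i)+\{\mu_0(Y_i)-\hat y_i\}^2-\{\mu_{\hat\theta}(\hat y_i)-\hat y_i\}^2\Big].$$
By Lemma 1(i) and (A.8), the bracket is
$$\tau_0-\hat\tau+\tilde O\{\mathcal K_i+\bar s(\mathcal K_i^{1/2}+\rho+|\hat y_i-Y_i|)\}.$$
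By (A.14) the errors sum to $\tilde O\{B_*+(n/B_*)^{1/2}\}=o(\sqrt n)$. Thus
$$\sum_i(\Psi+\Upsilon)(\hat\theta;W_i,\hat y_i)=\sqrt{nJ}\,Z_n-nJ\{1+o_p(1)\}(\hat\tau-\tau_0)+o_p(\sqrt n).\tag{A.16}$$

*Step 3: the size of $R$.* Put $A=\{2\Sigma_0\log(n/B_*)\}^{1/2}$, which is of order $L^{1/2}$. We show that
$$R=\{1+o_p(1)\}\hat BA.\tag{A.17}$$
The $j$th summand of $R$ lies in $[0,\min(1,x_j/2)]$ and is asymptotic to $x_j/2$ as $x_j\to0$. Let $j_1=\lceil B_*L^{-C_2}\rceil$ and $j_2=\lceil B_*L^{C_2}\rceil$, with $C_2$ large. We split the indices into three ranges.

The indices with $\bar j\le j_1$ contribute at most $2j_1\le2\hat B+2=o(\hat BA)$.

The indices with $\bar j>j_2$ are inner, and $\hat\delta_j\lesssim a_j/j_2$. If $a_j\le4$, then $x_j\to0$ uniformly. If $a_j>4$, then $a_j\le CH(a_j)$, so these spacings sum to $\tilde O(D/j_2)=o(1)$. Lemma 1(ii) gives, uniformly for $\bar u\ge n^{-2}$,
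$$Q_{\hat\theta}(u)=\alpha_0+\Sigma_0^{1/2}\Phi^{-1}(u)+o(1),$$
where $\Phi$ is the standard normal distribution function. The same holds for $Q_0$. With Lemma 2(i), it follows that
$$\hat y_{j_2}=\alpha_0-\{1+o(1)\}A,\qquad\hat y_{n+1-j_2}=\alpha_0+\{1+o(1)\}A .$$
This range therefore contributes $\{1+o(1)\}\hat BA$.

It remains to show that the spacings with $j_1<\bar j\le j_2$ sum to $o(A)$. The two ends are treated alike, so let $j_1<j\le j_2$. Write $\bar W_i$ for the mean of the measurements of subject $i$. For $i<j$,
$$\ell_i'(\hat y_i)=\frac{\hat\alpha-\hat y_i}{\hat\Sigma}+\frac{k_i(\bar W_i-\hat y_i)}{\hat\sigma^2}+o(1)\ge cA-C(\hat y_{j_2}-\bar W_i)_+ .$$
Here $|\bar W_i-Y_i|\le\max_{j'}|e_{ij'}|+o(1)$. The errors are independent of the order of the events. By the strong law, the average of this bound over $i<j$ is $O(1)$, uniformly in $j>j_1$.

By (A.4) and the inequality $\Phi^{-1}(u)\ge-\{2\log(1/u)\}^{1/2}$,
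$$(\hat y_{j_2}-Y_i)_+\le CA^{-1}\log_+(B_*L/i)+o(A).$$
The average of the logarithm over $i<j$ is $O(\log L)$. Hence $\sum_{i<j}\ell_i'(\hat y_i)\ge cjA$, and (A.9) gives $\hat\delta_j\le C/(jA)$. These spacings sum to $O\{\log(j_2/j_1)/A\}=o(1)$. This proves (A.17).

Substituting (A.16) and (A.17) in (A.15), with $\hat\tau=\kappa\hat B^{-2}$, gives (3.1). ∎

**Proof of Theorem 3.** (i) The criterion (3.2) tends to $-\infty$ as a spacing tends to zero or $\max|y_i|\to\infty$, so a maximizer exists. Step 1 of the proof of Theorem 1 applies, with $1/\delta_j$ in place of $B/(e^{B\delta_j}-1)$ in (A.9). Step 2 applies with $\Pi=0$. Comparing with the configuration $\{\theta_0,y_i^*(\theta_0)\}$ yields
$$\mathcal K+D_++n\rho^2+\sum_i(\tilde y_i-Y_i)^2\lesssim1,\qquad\max(\tilde s,s_0)\lesssim n^{-\epsilon}.$$
With these bounds in place of (A.14), every error term in the derivation of (A.16) is again $o_p(\sqrt n)$. So (A.16) holds for $\tilde\theta$.

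The one-sided derivative of (3.2) along $\mathcal D$ is $\sum_i(\Psi+\Upsilon)-1/\tilde\Sigma$. It is nonpositive, and it vanishes if $\tilde\tau>0$. Hence
$$\tilde\tau=\max\{0,\ \tau_0+Z_n/\sqrt{nJ}\}+o_p(n^{-1/2}),$$
and division by $\kappa$ gives (i).

(ii) Let $\theta_t$ be the perturbed parameter, and let $U=G_0(Y)$, a fixed function of $T$. One subject contributes
$$\Delta_t=\log q_{\theta_t}\{W\mid Q_{\theta_t}(U)\}-\log q_0\{W\mid Q_0(U)\}$$
to the log likelihood ratio. By (A.2), $(\partial_\tau+\partial_\Sigma)Q=(Q-\alpha)/\Sigma$ at $s=0$. The derivative $\dot\Delta_t$ is therefore a tame function of $\{\theta_t;W,Q_{\theta_t}(U)\}$ that equals $\Psi_0$ at $s=0$. As in Step 2 of the previous proof,
$$E\dot\Delta_0=0,\qquad E\dot\Delta_0^2\to J,\qquad\sum_i\dot\Delta_{0,i}=\sqrt{nJ}\,Z_n+o_p(\sqrt n).$$

The perturbation changes $s$ by $O(|t|^{1/2})$. Hence $\Delta_t-t\dot\Delta_0$ has second moment $O(|t|^3)$, and its centered sum over subjects is $o_p(1)$. Moreover $E|\Delta_t|^3=O(|t|^3)$ under both laws. Using $Ee^{\Delta_t}=1$ and $|e^x-1-x-x^2/2|\le|x|^3(1+e^x)$, we get
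$$E\Delta_t=-\tfrac12t^2\{J+o(1)\}.$$
Since $t=h/\sqrt{nJ}$, the log likelihood ratio is $hZ_n-h^2/2+o_p(1)$. ∎
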